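# Sharp Bounds on What Small Foldings Can Miss in Regression with Matrix-valued Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension folding via distance covariance judges a reduction $a^TXb$ of a $p\times q$ predictor, $p\ge q$, by its dependence on the response. We determine how much can be missed by the foldings that keep at most $s<q$ rows or at most $s$ columns. Consider any regression with a scalar response whose joint density is continuous on an open set of probability one. We construct a noise-free response $Y=g(X)$ that has the same joint law with each of these foldings as the original response. Its central dimension folding subspace is the whole space and, off a null set, its level sets have Hausdorff dimension at most $sp$. The value $sp$ is the least possible. For predictors with a smooth density, we also find the exact exponent, $p(q-s)$, for the number of separable, equally likely classes with Lipschitz class probabilities that can be independent of every such folding. In the other direction, for standard normal predictors, the joint laws with these foldings identify the central dimension folding subspace among regressions whose central subspace has dimension below $(s+1)^2$. This threshold is also sharp.

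## Keywords

central dimension folding subspace, Cramér–Wold theorem, distance covariance, Hausdorff dimension, sufficient dimension folding

# 1 INTRODUCTION

Predictors recorded over channels and times, or over markers and visits, are naturally matrices. Li, Kim and Altman [14] proposed to reduce such a predictor $X$ to a smaller matrix $a^TXb$, and introduced the central dimension folding subspace (CDFS) as the target. Likelihood and forward regression methods followed [9, 20]. Sheng and Yuan [16] estimate the CDFS by maximizing the distance covariance (DCOV; [18]) between the response and $a^TXb$, motivated by the fact that DCOV vanishes only under independence. Their asymptotic statements take the size of the folding to be the true structural size. They estimate that size from local $1\times1$ foldings, and both of their data analyses end with a $1\times1$ folding. This raises the question of what the criterion can guarantee at a small working size.

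For a vector predictor, the Cramér–Wold theorem shows that one-dimensional projections determine the regression. Restricted families of projections have also been studied [3, 6, 21]. Cuesta-Albertos, Fraiman and Ransford [6] showed that a set of directions determines all compactly supported laws exactly when it lies in no projective hypersurface. Matrices of deficient rank lie in such a hypersurface, so their theorem already implies that small foldings fail to distinguish some pairs of laws. It does not measure the failure. Stronger forms of nonuniqueness are known for finitely many projections. Gutmann et al. [11] replace a $[0,1]$-valued function by a $\{0,1\}$-valued one with the same marginals, and Dietrich et al. [8] construct fractal laws with uniform coordinate marginals. The folded criterion, however, uses a continuum of projections.

In this article, we find the exact extent of the failure for that continuum. Under a mild condition on its density, a regression can be replaced by a noise-free one with no change in any small folding, and we determine the smallest possible dimension of its level sets. We obtain the matching exponent for smooth classification problems. For standard normal predictors, we also find the least dimension of a central subspace that can escape all small foldings.

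Several tools come from other fields. The lattice in Lemma 1 and the treatment of rectangular matrices by deletion come from space-time coding [10, 15]. Lattice cosets are used in [4] to make the information leaked to a continuum of noisy linear observers tend to zero, and in [19] to obtain exact independence from one sum. The count $p(q-s)$ has a finite-field analogue in secure network coding [17]. Localized plane waves and Baire category are used as in convex integration [7]. Our construction combines these ideas so that a continuum of marginals is preserved exactly, for a prescribed law of $X$, at the optimal dimension.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. All proofs are in the Appendix.

# 2 METHODOLOGY

## 2.1 Overview of CDFS and small foldings

Let $X$ be a $p\times q$ random matrix. After transposing if necessary, $p\ge q\ge2$. Subspaces $S_l\subseteq\mathbb R^p$ and $S_r\subseteq\mathbb R^q$ are left and right dimension folding subspaces if
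$$Y\perp\!\!\!\perp X\mid P_{S_l}XP_{S_r},$$
where $P$ denotes orthogonal projection. When there is a smallest such pair, the CDFS is $\mathcal S_{Y|\circ X\circ}=S_r\otimes S_l$, and the structural dimensions are $d_l=\dim S_l$ and $d_r=\dim S_r$.

If $X$ has a density that is positive on a convex open set and zero elsewhere, the conventional central subspace $\mathcal S_{Y|\mathrm{vec}(X)}$ exists [5, Chapter 6]. The CDFS then exists too: it is the smallest Kronecker product subspace containing the central subspace.

For $a\in\mathbb R^{p\times d_1}$ and $b\in\mathbb R^{q\times d_2}$, the criterion of [16] is the squared DCOV
$$\mathcal V^2\big(Y,(b\otimes a)^T\mathrm{vec}(X)\big).\tag{1}$$
It depends only on the law of $(Y,a^TXb)$. Under finite first moments, it is zero exactly when $Y$ and $a^TXb$ are independent [18].

**Definition 1.** Let $1\le s<q$. An *$s$-folding* is a matrix $a^TXb$ with $\min(d_1,d_2)\le s$. Two responses $Y$ and $Y'$ are *$s$-equivalent* if $(Y,a^TXb)$ and $(Y',a^TXb)$ have the same law for every $s$-folding. A response is *$s$-invisible* if it is independent of each $s$-folding.

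Write $\langle T,x\rangle=\mathrm{tr}(T^Tx)$, and let $|\cdot|$ be the Frobenius norm. The linear functions of $s$-foldings are exactly the variables $\langle T,X\rangle$ with $\operatorname{rank}T\le s$. Hence $Y$ and $Y'$ are $s$-equivalent if and only if
$$E\{\chi(Y)e^{-i\langle T,X\rangle}\}=E\{\chi(Y')e^{-i\langle T,X\rangle}\}\quad\text{whenever }\operatorname{rank}T\le s,\tag{2}$$
for all bounded Borel $\chi$. In particular, using only the $s\times s$ foldings would give the same definition.

Equivalent responses have the same value of (1) at every $s$-folding. The same is true of any other dependence measure, including mutual information.

## 2.2 Noise-free regressions with prescribed foldings

Call a law *regular* if it has a density that is positive and continuous on an open set and zero elsewhere. Let $\dim_H$ denote Hausdorff dimension. The following is our main result.

**Proposition 1.** *Let $1\le s<q$, let $Y_0$ be a scalar response, and suppose that $(X,Y_0)$ has a regular law. There are a Borel set $G$ with $P(X\in G)=1$ and a Borel function $g:G\to\mathbb R$ such that:*

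*(a) $Y=g(X)$ is $s$-equivalent to $Y_0$;*

*(b) $\dim_H g^{-1}(y)\le sp$ for every $y$;*

*(c) the CDFS of $Y$ exists, and its structural dimensions are $(p,q)$.*

*The bound in (b) is optimal. If $Y'$ is any response $s$-equivalent to $Y_0$, then for almost every value $y$ of $Y'$, the law of $X$ given $Y'=y$ gives mass zero to every Borel set of dimension less than $sp$.*

Thus the response can remove $p(q-s)$ of the $pq$ dimensions of $X$ without leaving a trace in any $s$-folding, and it cannot remove more. The value $sp$ is smaller than the parameter count $s(p+q-s)$ for matrices of rank $s$. For large square matrices and fixed $s$, it is about half of that count.

Taking $Y_0$ independent of $X$ gives two consequences.

**Corollary 1.** *Let the entries of $X$ be independent and uniform on $[-1,1]$, or independent and standard normal. Let $2\le d_l\le p$ and $2\le d_r\le q$. There is a response $Y$, uniform on $(0,1)$ and a function of the upper left $d_l\times d_r$ block of $X$, whose CDFS corresponds to that block and for which (1) is zero whenever $\min(d_1,d_2)<\min(d_l,d_r)$.*

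With uniform entries, this model has compact support and a bounded response. It also satisfies the independence condition of [16], since the block is independent of the other entries. Under those assumptions, therefore, no working size with $\min(d_1,d_2)<\min(d_l,d_r)$ can be guaranteed even to detect dependence.

**Corollary 2.** *For $1\le s<q$, there is a random $p\times q$ matrix $W$, concentrated on a Borel set of Hausdorff dimension $sp$, each of whose $s$-foldings has the same law as for a matrix of independent $N(0,1)$ entries. No smaller dimension is possible.*

## 2.3 Smooth regressions

The function in Proposition 1 is only measurable, but the same count governs smooth models. Fix $0<\eta<1$. Let $N_s(A)$ be the largest number of equally likely classes of an $s$-invisible response $Y$ such that:

- each class probability $\pi_m(x)=P(Y=m\mid X=x)$ has a version with Lipschitz constant at most $A$;
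- the Bayes error $1-E\max_m\pi_m(X)$ is at most $\eta$.

Let $N_0(A)$ be the same quantity without the requirement of invisibility.

**Proposition 2.** *Suppose that $X$ has a density that is positive and continuously differentiable on an open set and zero elsewhere. For $0\le s<q$,*
$$\lim_{A\to\infty}\frac{\log N_s(A)}{\log A}=p(q-s).$$

In particular, $\log N_s(A)/\log N_0(A)\to1-s/q$. Asymptotically, exact invisibility costs only a fraction $s/q$ of the bits that a smooth, accurately predictable label can carry.

## 2.4 Identifying $d_l$ and $d_r$ from small foldings

For standard normal predictors there is a positive result, in which the response may be multivariate. The working size needed for identification is bounded in terms of the conventional central subspace, however large $d_l$ and $d_r$ are.

**Proposition 3.** *Let $X$ have independent $N(0,1)$ entries, let $1\le s<q$, and suppose that $\dim\mathcal S_{Y|\mathrm{vec}(X)}<(s+1)^2$. Then*
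$$\mathcal S_{Y|\circ X\circ}\subseteq\mathcal S_{Y'|\circ X\circ}$$
*for every $Y'$ that is $s$-equivalent to $Y$. Equality holds if $Y'$ satisfies the same dimension bound. In particular, if $Y$ is $s$-invisible, then it is independent of $X$. These conclusions can fail when the dimension equals $(s+1)^2$.*

# 3 EXAMPLES

*Example 1.* Model 4 of [16] has a $5\times5$ standard normal predictor and
$$Y_0=x_{11}(x_{12}+x_{21})+x_{11}+x_{22}+0.2\epsilon,$$
with independent standard normal error. Its structural dimensions are $(2,2)$. Proposition 1 with $s=2$ gives a noise-free response with the same criterion (1) at every $2\times2$ folding, and therefore the same population maximizers at that size. Its structural dimensions are $(5,5)$, and its value confines $X$ to a set of dimension 10 in $\mathbb R^{25}$.

*Example 2.* Models 3, 4 and 5 of [16] have standard normal predictors and central subspaces of dimension at most three. By Proposition 3, the joint laws with $1\times1$ foldings identify the CDFS within this class. Dimension four is already too large, because $\operatorname{sign}(x_{11}x_{22}-x_{12}x_{21})$ is independent of every $1\times1$ folding.

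*Example 3.* Take $p=q$ and $s=1$ in Corollary 2. For every $p\ge2$, we obtain a random matrix $W$ on a set of dimension $p$ such that $Wb\sim N(0,I_p)$ for every unit vector $b$.

A linear construction cannot do this in general. If $W$ lay in a linear space of dimension $p$, computing $E(a^TWb)^2$ would write $|a|^2|b|^2$ as a sum of $p$ squares of bilinear forms. By Hurwitz's theorem [12], this requires $p\in\{1,2,4,8\}$.

# 4 DISCUSSION

We have given sharp bounds on what the joint laws of a response with small foldings can leave undetermined. The negative results apply to every population criterion computed from those laws, so replacing DCOV by another dependence measure cannot remove the limitation. They do not cover procedures that use several foldings jointly or that first localize using all of $X$, as the nearest neighbor step in [16] does. They show that a model-free determination of the structural dimensions must use some information beyond the separate small foldings.

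For an array, a folding that keeps at most $s$ directions in a given mode is a function of an $s$-folding of the corresponding matricization. Proposition 1 therefore gives examples for arrays as well. We have not determined the optimal dimension when only foldings that reduce all modes are prescribed. We also do not know whether Corollary 2 holds for packing dimension.

# APPENDIX A

## Preliminary lemmas

Here $0\le s<q$. Put $\hat h(T)=\int h(x)e^{-i\langle T,x\rangle}dx$. Let $\mathcal N$ be the space of smooth, compactly supported, complex functions $h$ on $\mathbb R^{p\times q}$ such that $\hat h(T)=0$ whenever $\operatorname{rank}T\le s$. Its members have integral zero. It is closed under complex conjugation, and hence under taking real parts. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

The first lemma is the classical cyclic division algebra construction; see [10, 15]. We include a proof for real matrices.

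**Lemma 1.** *There is a lattice $\Lambda$ of rank $p^2$ in $\mathbb R^{p\times p}$ such that $|\det\xi|\ge1$ for all nonzero $\xi\in\Lambda$.*

**Proof.** By Dirichlet's theorem, choose a prime $\ell\equiv1\pmod{2p}$ and a prime $\nu$ that is a primitive root modulo $\ell$. The $\ell$th cyclotomic field has a totally real cyclic subfield of degree $p$. Let $\mathcal O$ be its ring of integers and $\tau$ a generator of its Galois group. The prime $\nu$ is inert, that is, $\nu\mathcal O$ is a prime ideal.

Define $H$ by $He_j=e_{j+1}$ for $j<p$ and $He_p=\nu e_1$, so that $H^p=\nu I$. Put $\Delta(z)=\mathrm{diag}(z,\tau z,\dots,\tau^{p-1}z)$ and
$$\Lambda=\Big\{\sum_{j=0}^{p-1}H^j\Delta(z_j):z_j\in\mathcal O\Big\}.$$
The summands occupy disjoint sets of entries, and the diagonals of the matrices $\Delta(z)$ form a full lattice in $\mathbb R^p$. So $\Lambda$ is a lattice of rank $p^2$.

Applying $\tau$ to the entries of $\xi\in\Lambda$ gives $H^{-1}\xi H$. Thus $\det\xi$ is an algebraic integer fixed by $\tau$, and so lies in $\mathbb Z$. It remains to show that it is nonzero when $\xi\neq0$.

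Modulo $\nu$, the matrix $\xi$ is lower triangular with diagonal $\Delta(z_0)$. Hence $\det\xi\ne0$ if $z_0\notin\nu\mathcal O$. If $z_0\in\nu\mathcal O$, then $H^{-1}\xi\in\Lambda$, and we repeat the argument with this matrix. The process must stop, since $H^{-kp}\xi=\nu^{-k}\xi\to0$ and $\Lambda$ is discrete. ∎

**Lemma 2.** *Let $\psi$ be smooth and compactly supported, and let $J\ge1$ be an integer. For each $\omega\in\mathbb R^{p\times q}$ with $\sigma_{s+1}(\omega)\ge1$, there is a smooth function $v_\omega$, supported in $\operatorname{supp}\psi$, such that*
$$(\psi-v_\omega)e^{i\langle\omega,\cdot\rangle}\in\mathcal N,\qquad\|v_\omega\|_{C^1}\le C\sigma_{s+1}(\omega)^{-J}.$$
*The constant $C$ does not depend on $\omega$.*

**Proof.** Let $U$ and $V$ contain the leading $s+1$ left and right singular vectors of $\omega$, and put $\Sigma=U^T\omega V$. The polynomial
$$\Phi(z)=1-\det(I+\Sigma^{-1}U^TzV)$$
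has degree at most $s+1$ and no constant term. Its coefficients are $O(1/\sigma_{s+1}(\omega))$. Hence $v_\omega=\Phi(-i\nabla)^J\psi$ has the required support and norm.

The Fourier transform of $(\psi-v_\omega)e^{i\langle\omega,\cdot\rangle}$ at $T$ is
$$\{1-\Phi(T-\omega)^J\}\,\hat\psi(T-\omega).$$
If $\operatorname{rank}T\le s$, then $\Phi(T-\omega)=1-\det(\Sigma^{-1}U^TTV)=1$, so the transform vanishes. ∎

The next lemma splits a smooth bump into many concentrated pieces with identical $s$-foldings.

**Lemma 3.** *Fix $\gamma>p/(q-s)$, $0<\eta<1$, and a nonzero smooth $\psi\ge0$ with compact support. For an integer $L$, put $R=L^\gamma$ and $M=L^{p^2}$. For all large $L$, there are real smooth functions $K_m,r_m$ and disjoint open sets $C_m$, $1\le m\le M$, with the following properties. The estimates are uniform in $m$ as $L\to\infty$.*

*(i) $K_m\ge0$, $\sum_mK_m=1$, and $\|\nabla K_m\|_\infty=O(R)$.*

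*(ii) $\operatorname{supp}r_m\subseteq\operatorname{supp}\psi$, $\sum_mr_m=0$, $\|r_m\|_{C^1}=o(1/M)$, and*
$$h_m:=\psi\,(K_m-1/M)-r_m\in\mathcal N.$$

*(iii) $\sum_m\int_{C_m}\psi K_m\ge(1-\eta)\int\psi$.*

*(iv) Each $C_m$ is covered by $O(R^{pq}/M)$ sets of diameter $O(1/R)$.*

**Proof.** *Step 1: labels.* Let $\xi_1,\dots,\xi_{p^2}$ be a basis of $\Lambda$, and let $\zeta_j$ consist of the first $q$ columns of $\xi_j$. The $\zeta_j$ span $\mathbb R^{p\times q}$, so $u(x)=(\langle\zeta_j,x\rangle)_j$ is an injective linear map into $\mathbb R^{p^2}$.

Let $\varepsilon\in\mathbb R^{p^2}$ have independent coordinates with the Fejér density $\rho(t)=\sin^2(\pi Bt)/(\pi^2Bt^2)$, for which $Ee^{2\pi it\varepsilon_j}=(1-|t|/B)_+$. Fix $B$ so large that
$$\prod_jE(1-|\varepsilon_j|)_+\ge1-\eta/2.\tag{3}$$
Identify the labels $m$ with $(\mathbb Z/L\mathbb Z)^{p^2}$. For $\theta\in[0,1)^{p^2}$, to be chosen in Step 3, put
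$$K_m(x)=P\big(\lfloor Ru(x)+\theta+\varepsilon\rfloor\equiv m\bmod L\big),$$
with the floor taken coordinatewise. Since $\rho'$ is integrable, (i) holds.

As a function of $Ru(x)+\theta$, this probability is an $L$-periodic indicator of mean $1/M$ convolved with the density of $\varepsilon$. Its Fourier series is therefore finite:
$$K_m(x)=\frac1M+\sum_{0<\|k\|_\infty\le BL}c_{m,k}e^{i\langle\omega_k,x\rangle},\qquad\omega_k=\frac{2\pi R}{L}\sum_jk_j\zeta_j,$$
where $k\in\mathbb Z^{p^2}$ and $|c_{m,k}|\le1/M$. The indicators sum to one, so $\sum_mc_{m,k}=0$.

*Step 2: exact correction.* Fix $k$ in this sum, and put $\xi=\sum_jk_j\xi_j$ and $t=s+p-q$. Then $\sigma_1(\xi)=O(L)$, and Lemma 1 gives
$$1\le|\det\xi|\le\sigma_1(\xi)^t\,\sigma_{t+1}(\xi)^{q-s}.$$
The matrix $\sum_jk_j\zeta_j$ is obtained from $\xi$ by deleting $p-q$ columns. By interlacing, its $(s+1)$th singular value is at least $\sigma_{t+1}(\xi)$. Since $1+t/(q-s)=p/(q-s)$, there is a constant $c>0$ with
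$$\sigma_{s+1}(\omega_k)\ge cL^\delta,\qquad\delta=\gamma-\frac p{q-s}>0.$$

Apply Lemma 2 with $J\delta>\gamma+p^2$, and define
$$r_m=\operatorname{Re}\sum_{k}c_{m,k}\,v_{\omega_k}e^{i\langle\omega_k,\cdot\rangle}.$$
Then $h_m\in\mathcal N$ and $\sum_mr_m=0$. There are $O(M)$ terms and $|\omega_k|=O(R)$, so $\|r_m\|_{C^1}=O(RL^{-J\delta})=o(1/M)$, uniformly in $\theta$. This proves (ii). As $\int h_m=0$, we also have, for large $L$,
$$\int\psi K_m\le\frac2M\int\psi.\tag{4}$$

*Step 3: concentration.* Let $O$ be an open ball containing $\operatorname{supp}\psi$. For $n\in\mathbb Z^{p^2}$, call
$$\{x\in O:Ru(x)+\theta\in n+(0,1)^{p^2}\}$$
a cell with label $n\bmod L$. Let $C_m'$ be the union of the cells with label $m$.

If $\theta$ is uniformly distributed, then $z=Ru(x)+\theta$ has a uniform fractional part for each $x$. The probability that $\lfloor z+\varepsilon\rfloor=\lfloor z\rfloor$ is then the product in (3). By Fubini's theorem, some $\theta$ gives
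$$\sum_m\int_{C_m'}\psi K_m\ge(1-\eta/2)\int\psi.$$

Because $u$ is injective, each cell has diameter $O(1/R)$. The ball is covered by $O(R^{pq})$ balls of radius $1/R$, each meeting a bounded number of cells. So there are at most $C_0R^{pq}$ nonempty cells, for a constant $C_0$.

Consequently, at most $\eta M/4$ labels have more than $4C_0R^{pq}/(\eta M)$ nonempty cells. Put $C_m=\emptyset$ for these labels and $C_m=C_m'$ for the others. This gives (iv). By (4), the discarded labels contribute at most $(\eta/2)\int\psi$, which gives (iii). ∎

## Proof of Proposition 1

Let $\mathcal R$ be the set of regular laws on $\mathbb R^{p\times q}\times\mathbb R$ that have the given $X$-marginal and whose response is $s$-equivalent to $Y_0$. It contains the law of $(X,Y_0)$. Its weak closure $\mathcal P$ among probability measures is complete in the bounded Lipschitz metric. By the continuous mapping theorem, every law in $\mathcal P$ still has the given $X$-marginal and a response $s$-equivalent to $Y_0$.

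Let $\mathcal H^t_\infty(S)$ be the infimum of $\sum_k(\operatorname{diam}S_k)^t$ over countable covers of $S$. Call an open set $E\subseteq\mathbb R^{p\times q}\times\mathbb R$ *$j$-thin* if, for all $x_0$ and $y_0$,
$$\operatorname{diam}\{y:(x_0,y)\in E\}\le2^{-j},\qquad\mathcal H_\infty^{sp+1/j}\{x:(x,y_0)\in E\}<2^{-j}.$$
Let $\mathcal U_j$ consist of the $\mu\in\mathcal P$ such that $\mu(E)>1-2^{-j}$ for some $j$-thin $E$. By the portmanteau theorem, $\mathcal U_j$ is open in $\mathcal P$.

*Step 1: $\mathcal U_j$ is dense.* It suffices to approximate a law in $\mathcal R$. Let its density $f$ be positive and continuous on the open set $\Omega$ and zero elsewhere. Fix any $0<\eta<2^{-j-1}$. There is a finite sum
$$F(x,y)=\sum_k\psi_k(x)\varphi_k(y)$$
with these properties:

- The $\psi_k\ge0$ are nonzero smooth functions, compactly supported in disjoint open cubes $Q_k$ of diameter at most $\eta$.
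- The $\varphi_k$ are compactly supported step functions and probability densities.
- $\int F\ge1-\eta$, $\operatorname{supp}F\subset\Omega$, and $f-F$ is bounded below by a positive constant on $\operatorname{supp}F$.

To obtain $F$, take a lower Riemann sum for $f$ on finitely many small closed grid boxes inside $\Omega$, and group the boxes by their $x$-cube. Replace the indicator of each cube by a smooth interior cutoff, and multiply by a constant slightly below one.

Choose $\gamma>p/(q-s)$ so close to $p/(q-s)$ that
$$pq-p^2/\gamma<sp+1/j.\tag{5}$$
Apply Lemma 3 to each $\psi_k$, obtaining $K_{km}$, $r_{km}$, $h_{km}$ and $C_{km}$. After intersecting with $Q_k$, we may assume $C_{km}\subseteq Q_k$.

Cut a fixed bounded interval containing $\operatorname{supp}\varphi_k$ into $M$ disjoint open intervals $I_{km}$, each of $\varphi_k$-probability $1/M$. Define
$$f_L(x,y)=f(x,y)+M\sum_{k,m}h_{km}(x)\varphi_k(y)1_{I_{km}}(y).$$
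Apart from finitely many values of $y$,
$$f_L=f-F+M\sum_{k,m}(\psi_kK_{km}-r_{km})\,\varphi_k1_{I_{km}}.$$
At each point, at most one term of this sum is nonzero, and all terms vanish outside $\operatorname{supp}F$. Also $M\|r_{km}\|_\infty\to0$. Hence, for large $L$, the function $f_L$ is positive and continuous on $\Omega$ minus finitely many hyperplanes, vanishes outside $\Omega$, and satisfies
$$f_L\ge M\sum_{k,m}\psi_kK_{km}\,\varphi_k1_{I_{km}}\quad\text{almost everywhere.}\tag{6}$$

Since $\sum_mh_{km}=0$, the $X$-marginal is unchanged. Since $f_L(\cdot,y)-f(\cdot,y)\in\mathcal N$ for every $y$, relation (2) holds. So $f_L$ defines a law in $\mathcal R$.

This law is close to the original one. Let $\chi(x,y)$ be bounded and 1-Lipschitz, and choose $x_k\in Q_k$. Because $\int h_{km}=0$, we may subtract $\chi(x_k,y)$ in the $(k,m)$ term of the integral below. For large $L$, this gives
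$$\Big|\int\chi\,(f_L-f)\Big|\le\eta\sum_{k,m}\|h_{km}\|_1\le\eta\Big\{2\sum_k\int\psi_k+o(1)\Big\}\le3\eta.$$

Let $E$ be the union of the sets $C_{km}\times I_{km}$ for which $I_{km}$ has length at most $2^{-j}$. The number of omitted pairs is bounded independently of $L$. By (4), (6) and Lemma 3(iii), for large $L$,
$$\int_Ef_L\ge(1-\eta)^2-O(1/M)>1-2^{-j}.$$

The $C_{km}$ are disjoint, so a section of $E$ at fixed $x$ has diameter at most $2^{-j}$. A section at fixed $y$ is a union of at most one $C_{km}$ for each $k$. Since $M=R^{p^2/\gamma}$, Lemma 3(iv) bounds its $\mathcal H^{sp+1/j}_\infty$-content by
$$O\big(R^{pq-p^2/\gamma-sp-1/j}\big),$$
which tends to zero by (5). Thus $E$ is $j$-thin for large $L$. As $\eta$ was arbitrarily small, $\mathcal U_j$ is dense.

*Step 2: parts (a) and (b).* By Baire's theorem, there is a law $\mu\in\bigcap_j\mathcal U_j$. Let $E_j$ be corresponding thin sets, and put
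$$\Gamma=\bigcup_k\bigcap_{j\ge k}E_j.$$
The Borel–Cantelli lemma gives $\mu(\Gamma)=1$.

If $(x,y)$ and $(x,y')$ belong to $\Gamma$, then $|y-y'|\le2^{-j}$ for all large $j$, so $y=y'$. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [13, Section 15.A]. Hence $\Gamma$ is the graph of a Borel function $g$ on a Borel set $G$. Then $(X,g(X))$ has law $\mu$, which proves (a).

Fix $y$ and $t>sp$. For large $j$, the cover witnessing thinness consists of sets of diameter below one, and $sp+1/j\le t$. So the section of $E_j$ at $y$ has $\mathcal H^t_\infty$-content below $2^{-j}$. The section of each $\bigcap_{j\ge k}E_j$ therefore has content zero. Taking the union over $k$ gives $\dim_Hg^{-1}(y)\le t$, which proves (b).

*Step 3: optimality.* Let $b$ select the first $s$ columns. If $Y'$ is $s$-equivalent to $Y_0$, then $(Y',Xb)$ has a density. For almost every $y$, the law of $Xb$ given $Y'=y$ is thus absolutely continuous on $\mathbb R^{p\times s}$. A set of dimension less than $sp$ is mapped by $x\mapsto xb$ to a Lebesgue null set, so it has conditional probability zero.

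*Step 4: part (c).* Suppose that $Y=g(X)$ has a proper left dimension folding subspace. After an orthogonal change of row coordinates, $X$ splits into a $(p-1)\times q$ matrix $X'$ and a row $w$, with $Y\perp\!\!\!\perp w\mid X'$.

By (a), $(Y,X'b)$ has a density. The law of $w$ given $(Y,X')$ is its law given $X'$, which is absolutely continuous. By Fubini's theorem, $(Y,X'b,w)$ has a density. Thus, for almost every $y$, a linear image of $X$ has a conditional density given $Y=y$ in dimension
$$(p-1)s+q>sp.$$
This contradicts (b).

For a proper right subspace, split off a column $w$ instead, and retain $s$ of the other $q-1$ columns. The same argument gives a conditional density in dimension $sp+p$, again contradicting (b). So the only pair of dimension folding subspaces is $(\mathbb R^p,\mathbb R^q)$. ∎

## Proofs of Corollaries 1 and 2

For Corollary 1, let $Z$ be the block and put $s=\min(d_l,d_r)-1$. Apply Proposition 1 to $Z$, transposed if necessary, with an independent uniform $Y_0$. This gives $Y=g(Z)$.

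If $\operatorname{rank}T\le s$, then $\langle T,X\rangle$ is the sum of $\langle T_0,Z\rangle$, where $\operatorname{rank}T_0\le s$, and a term independent of $Z$. Hence it is independent of $Y$, and (1) vanishes at every $s$-folding. The CDFS exists by Section 2.1 and is contained in the subspace corresponding to $Z$. By Proposition 1(c), it equals that subspace.

For Corollary 2, apply Proposition 1 to a standard normal $X$ and an independent uniform $Y_0$. Fix a countable dense subset of the matrices of rank at most $s$. For almost every $y$, the conditional law of $X$ is concentrated on $g^{-1}(y)$ and has characteristic function $e^{-|T|^2/2}$ on this subset. By continuity, the equality extends to all $T$ of rank at most $s$. Let $W$ have this conditional law.

For any $W$ with the stated foldings, the first $s$ columns have a joint density. Any set carrying its law must therefore have dimension at least $sp$. ∎

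## Proof of Proposition 2

Let $f$ be the density of $X$ and $\Omega$ the open set on which it is positive.

*Lower bound.* Choose a smooth $\psi\ge0$, compactly supported in $\Omega$, with $\psi<f$ on its support and $\int\psi\ge1-\eta/2$. Apply Lemma 3 with $\eta/2$ in place of $\eta$. Put $\pi_m=1/M+h_m/f$ on $\Omega$ and $\pi_m=1/M$ elsewhere. Then $\sum_m\pi_m=1$ and, for large $L$,
$$f\pi_m=(f-\psi)/M+\psi K_m-r_m\ge\psi K_m\ge0.$$
So the $\pi_m$ are class probabilities. Since $h_m\in\mathcal N$, the classes are equally likely and, for $s\ge1$, the response is $s$-invisible by (2).

A classifier that predicts $m$ on $C_m$ is correct with probability at least $(1-\eta/2)^2\ge1-\eta$. The Lipschitz constants of the $\pi_m$ are $O(R)$. Thus $N_s(CL^\gamma)\ge L^{p^2}$ for a constant $C$ and all large $L$. Since $N_s$ is nondecreasing,
$$\liminf_{A\to\infty}\frac{\log N_s(A)}{\log A}\ge\frac{p^2}\gamma.$$
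Now let $\gamma\downarrow p/(q-s)$.

*Upper bound.* Put $\kappa=(1-\eta)/3$, and let $b$ select the first $s$ columns, with $Xb=0$ if $s=0$. For $s\ge1$, the Hardy–Littlewood maximal function of the density of $Xb$ is finite almost everywhere. So in all cases there are a compact set $K\subset\Omega$ and a constant $C$ such that $P(X\notin K)\le\kappa$ and
$$P(|Xb-xb|\le r)\le Cr^{sp}\qquad(x\in K,\ r>0).$$

Consider an admissible response with $N$ classes. There are $m$ and $x\in K$ with $\pi_m(x)\ge\kappa$, since otherwise the Bayes accuracy would be at most $2\kappa<1-\eta$. Put $r=\kappa/(2A)$. On the ball of radius $r$ about $x$, we have $\pi_m\ge\kappa/2$.

For large $A$, this ball lies in a fixed compact neighborhood of $K$ on which $f$ is bounded away from zero. By independence of $Y$ and $Xb$,
$$cr^{pq}\le P(Y=m,\ |X-x|\le r)\le\frac1NP(|Xb-xb|\le r)\le\frac{Cr^{sp}}N,$$
where $c>0$ is a constant. Hence $N=O(A^{p(q-s)})$. ∎

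## Proof of Proposition 3

For a polynomial $F$ on a matrix space, let $e(F)$ be the rank of the linear map $D\mapsto\partial_DF$. This is the least number of linear forms through which $F$ factors. It does not increase under linear substitution, and it is lower semicontinuous on polynomials of bounded degree.

The next proof adapts the rank reduction idea used for semidefinite programs [2]. For related results on polynomials that vanish at low rank, see [1].

**Lemma 4.** *If a nonzero real polynomial $F$ vanishes on all matrices of rank at most $s$, then $e(F)\ge(s+1)^2$.*

**Proof.** Let $r>s$ be the least rank of a matrix at which $F$ is nonzero. Write that matrix as $UV^T$, where $U$ and $V$ have $r$ columns. The polynomial $F_1(Z)=F(UZV^T)$ on $r\times r$ matrices is nonzero and vanishes at every singular matrix.

Suppose that $e(F)<r^2$. Then $F_1$ is constant along some direction $D\ne0$, so $F_1(Z)=0$ whenever $t\mapsto\det(Z+tD)$ changes sign. The set of such $Z$ is open.

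It is also nonempty. Choose $D_{ij}\neq0$, take a permutation matrix with a one in position $(i,j)$, and replace that entry by zero. For the resulting $Z$, the function $\det(Z+tD)$ vanishes at $t=0$ with derivative $\pm D_{ij}$. Hence $F_1$ vanishes on a nonempty open set, a contradiction. ∎

For bounded real Borel $\chi$, put
$$F(T)=e^{-|T|^2/2}E\{\chi(Y)e^{\langle T,X\rangle}\},$$
and define $F'$ from $Y'$ in the same way. The transform $F$ is entire and determines $E\{\chi(Y)\mid X\}$. For an orthogonal projection $\Pi$ on $\mathbb R^{p\times q}$, the function $F\circ\Pi$ is the transform of $E\{\chi(Y)\mid\Pi X\}$. Therefore $Y\perp\!\!\!\perp X\mid\Pi X$ if and only if $F=F\circ\Pi$ for all $\chi$. In particular, each homogeneous part $F_k$ of $F$ has $e(F_k)<(s+1)^2$.

Let $P'$ project onto the left central folding subspace of $Y'$, and put $A_t=P'+t(I-P')$. If $\operatorname{rank}T\le s$, then also $\operatorname{rank}A_tT\le s$, so equivalence gives
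$$F(A_tT)=F'(A_tT)=F'(T)=F(T).$$
The matrices of rank at most $s$ form a cone. Hence $F_k(A_tT)$ is constant in $t$ for every such $T$ and every $k$.

Regard $F_k(A_tT)$ as a polynomial in $t$ whose coefficients are polynomials in $T$. Suppose that its degree is $n\ge1$. Its leading coefficient is then a nonzero polynomial that vanishes at rank at most $s$. That coefficient is also the limit of $t^{-n}F_k(A_tT)$ as $t\to\infty$, so it factors through fewer than $(s+1)^2$ linear forms. This contradicts Lemma 4.

It follows that $F(T)=F(P'T)$ for all $T$. The same argument applies on the right. Thus the CDFS of $Y'$ is sufficient for $Y$, which proves the inclusion. Symmetry gives equality when both responses satisfy the dimension bound. Taking $Y'$ to be a copy of $Y$ independent of $X$ gives the statement about invisibility.

For sharpness, let $Z$ be the upper left $(s+1)\times(s+1)$ block of $X$, and put $Y=\operatorname{sign}\det Z$. If $\operatorname{rank}T\le s$, the corresponding block $T_0$ of $T$ satisfies $u^TT_0=0$ for some unit vector $u$. Replacing $Z$ by $(I-2uu^T)Z$ preserves the law of $X$ and the value of $\langle T,X\rangle$, but changes the sign of $Y$.

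So $Y$ is $s$-equivalent to an independent random sign, although it is a nonconstant function of $X$. Its central subspace has dimension at most $(s+1)^2$, and by the part already proved, exactly $(s+1)^2$. ∎
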